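# Generalized Penalized Constrained Regression with Noisy Features: Sharp Performance Estimates for Every Bounded Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharp formulas for the performance of generalized penalized constrained regression (G-PCR) assume a random or pseudo-random features matrix. This paper shows that the performance can be determined without any model for that matrix. The design is an arbitrary fixed matrix of bounded operator norm, seen only through Gaussian noise of any fixed level. We construct a consistent estimator of the joint empirical distribution of the G-PCR solution, the solution that clean features would have produced, and the unknown target vector. It yields the risk, the cosine similarity and the support recovery curve. The target may be any fixed vector that a separable convex program recovers stably from noise-free data, or a random vector with a known prior. A vanishing ridge term, whose effect is observable, handles penalties that are not strictly convex. The result follows from a general deconvolution theorem: the empirical statistics of any first-order algorithm run on an unknown bounded matrix can be estimated from one noisy copy of that matrix. We also prove that stable recovery by best subset selection cannot replace stable convex recovery.

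**Keywords:** penalized regression; noisy features; fixed design; risk estimation; support recovery; deconvolution

**MSC:** 62J05; 62J07; 62G05; 60B20

## 1. Introduction

### 1.1. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix or column vector $M$ with $N$ rows, let
$$|M|_k=\Big(\frac1N\sum_{i,j}|M_{ij}|^k\Big)^{1/k}.$$
The average of the entries of $v$ is $\langle v\rangle$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. Scalar functions act on vectors entrywise. A matrix is *$r$-sparse* if each row and each column has at most $r$ nonzero entries. The Wasserstein distance of order one is $W_1$. Running times count real arithmetic operations, elementary functions, random draws and singular value decompositions.

### 1.2. Motivation

Alrashdi, Alazmi and Alrasheedi [1] computed the limiting risk, similarity and support recovery errors of the G-PCR when a Gaussian design is observed with noise. Their purpose was to evaluate and tune the estimator without cross-validation. They also tried their formulas on gene expression matrices, which their theory does not cover.

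For a general matrix, no formula involving only the aspect ratio, the noise levels and the prior can be correct. The underlying question still makes sense: *do the noisy data determine how well the estimator has performed?* The difficulty is that, in proportional dimensions, neither the design nor the target can be estimated consistently. A bootstrap that substitutes estimates for them simulates the wrong problem.

### 1.3. Summary of Contributions and Related Work

- Theorem 1 answers the question for every bounded design, including over-parameterized ones. It assumes no independence, invariance, incoherence or limiting spectrum.
- Theorem 2 shows that Gaussian noise of a fixed level hides no empirical statistic of a first-order algorithm.
- Theorem 3 shows that identifiability of the target alone is not enough. Under a sparse eigenvalue condition, the risk of no bounded estimator can be estimated consistently.

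Sharp asymptotics for Gaussian designs were obtained in [2,3]. Dudeja, Sen and Lu [4] extended them to randomly signed matrices with generic singular vectors, under strong convexity. Gorini et al. [5] determined the dynamics of first-order methods on delocalized deterministic matrices. The matrices considered here need not belong to any universality class.

The closest results estimate the error from the data, for Gaussian designs [6,7,8] and for right-rotationally invariant designs [9]. They rely on the distribution of a design that is observed exactly. Fan et al. [10] estimate the prior of i.i.d. coefficients from a clean design. For noisy features, [11,12] give error bounds up to constants.

Estimating what a procedure would have returned on clean features is the aim of simulation-extrapolation [13], which was developed in fixed dimension. Free deconvolution [14] achieves this in high dimensions for the spectrum. Theorem 2 achieves it for nonlinear statistics that depend on the coordinate system. To my knowledge, no such result was available for arbitrary matrices.

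The proofs borrow several ideas: corrected estimation of functions of a normal mean [15], splitting of Gaussian observations [16], second-order Poincaré inequalities [17], and the choice of scales in the strong regularity lemma [18]. The subtraction in Lemma A3 is modeled on the Onsager correction of message passing [2]. The truncation in Lemma A2 is modeled on Kaplansky's density theorem. The lower bound uses negatively spiked Wishart planting [19] and the second moment method of [20].

## 2. Problem Setup

### 2.1. Dataset Model

We observe
$$y=X\theta_0+\epsilon,\qquad \widehat X=X+E, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is deterministic and unknown. The entries of $E$ are $\mathsf N(0,\sigma_e^2/p)$, those of $\epsilon$ are $\mathsf N(0,\sigma_\epsilon^2)$, and all are independent. Noise is thus added to a fixed matrix, as in the real-data experiments of [1].

### 2.2. Main Assumptions

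Fix a constant $K\ge1$, which may be arbitrarily large.

- **(B)** We have $n\le Kp$, $\|X\|\le K$ and $\|\theta_0\|_\infty\le K$. The noise levels $\sigma_e,\sigma_\epsilon\in[0,K]$ are known.

The target satisfies *one* of the following two conditions.

- **(C) Convex identifiability.** The vector $\theta_0$ is deterministic and lies in $\mathbb V_0^p$, for a known closed interval $\mathbb V_0\subset[-K,K]$. There is a known $\mathcal Q(\theta)=\sum_j\widetilde{\mathcal Q}(\theta_j)$, with $\widetilde{\mathcal Q}$ convex and continuous on $\mathbb V_0$, such that for all $\theta\in\mathbb V_0^p$ and $\delta>0$,
$$\|X(\theta-\theta_0)\|^2\le\delta p\ \text{ and }\ \mathcal Q(\theta)\le\mathcal Q(\theta_0)+\delta p\quad\Longrightarrow\quad|\theta-\theta_0|_2\le\omega(\delta).$$
Here $\mathbb V_0$, $\widetilde{\mathcal Q}$ and $\omega$ do not depend on $p$, and $\omega(\delta)\to0$ as $\delta\to0$.
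- **(P) Known prior.** The entries of $\theta_0$ are i.i.d. from a known law and are independent of the noise.

Condition (C) concerns noise-free data only. It holds with $\mathcal Q=0$ if $X^\top X\succeq cI$ for a fixed $c>0$. It holds with $\mathcal Q=\|\cdot\|_1$ if $\theta_0$ has at most $\rho p$ nonzero entries and $X$ has the $\ell_2$-robust null space property of that order with fixed constants [21] (Theorem 4.25). It also covers binary vectors that the box relaxation recovers stably. Under (P), no identifiability is required.

### 2.3. Generalized Penalized Constrained Regression (G-PCR)

Fix $\alpha\ge0$, an interval $\mathbb V=[-L,U]\subset[-K,K]$, and $\mathcal P(\theta)=\sum_j\widetilde{\mathcal P}(\theta_j)$ with $\widetilde{\mathcal P}$ convex and continuous on $\mathbb V$. For $\lambda>0$, let
$$\widehat\theta_\lambda=\arg\min_{\theta\in\mathbb V^p}\ \|\widehat X\theta-y\|^2+\alpha\mathcal P(\theta)+\lambda\|\theta\|^2. \tag{2}$$
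Let $\widehat\theta$ be any minimizer for $\lambda=0$. Let $\widetilde\theta_\lambda$ be the unobservable solution of (2) with $X$ in place of $\widehat X$.

## 3. Sharp Asymptotics

### 3.1. Measures of Performance

Following [1], the risk and the similarity of an estimate $\theta$ are
$$\mathsf R(\theta,\theta_0)=|\theta-\theta_0|_2^2,\qquad \varrho(\theta,\theta_0)=\frac{\theta^\top\theta_0}{\|\theta\|\,\|\theta_0\|}.$$
For both the noisy and the clean fit, they are determined by the joint empirical distribution
$$\mu_\lambda=\frac1p\sum_{j=1}^p\delta_{(\widehat\theta_{\lambda,j},\ \widetilde\theta_{\lambda,j},\ \theta_{0,j})}.$$

### 3.2. High-Dimensional Performance Evaluation

**Theorem 1** (General Performance Metric)**.** *Assume (B), and either (C) or (P). For every $\lambda>0$ there is a randomized estimator $\widehat\mu_\lambda=\widehat\mu_\lambda(\widehat X,y)$, which is a probability measure on $[-K,K]^3$, such that*
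$$\lim_{p\to\infty}\ \sup\ \mathbb E\,W_1(\widehat\mu_\lambda,\mu_\lambda)=0. \tag{3}$$
*The supremum is over all designs and targets that satisfy the assumptions. The limit also holds along some sequence $\lambda=\lambda_p\to0$. For fixed $\lambda$, any fixed accuracy is attained in polynomial time.*

**Proof.** See Appendix A.3. □

**Remark 1** (Removing the Ridge Term)**.** By (3), for every 1-Lipschitz $\psi$ and every minimizer $\widehat\theta$,
$$\Big|\frac1p\sum_j\psi(\widehat\theta_j,\theta_{0,j})-\int\psi(x_1,x_3)\,d\widehat\mu_{\lambda_p}(x)\Big|\le|\widehat\theta-\widehat\theta_{\lambda_p}|_2+o_P(1).$$
The first term on the right can be computed from the data. Since $\widehat\theta_{\lambda_p}$ is within $\lambda_pK^2p$ of optimal for the original objective, this term vanishes whenever near-minimizers are close to each other. Examples are $\alpha>0$ with $\widetilde{\mathcal P}$ strictly convex, and $\widehat X^\top\widehat X\succeq cI$.

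**Corollary 1** (Risk, Similarity and Tuning)**.** *Under the assumptions of Theorem 1, the risks of $\widehat\theta_\lambda$ and $\widetilde\theta_\lambda$ can be estimated with error $o_P(1)$. So can their similarities, if the normalized norms involved stay bounded away from zero. Among any fixed finite set of penalties and hyper-parameters, the choice with the smallest estimated risk has risk within $o_P(1)$ of the best.*

**Proof.** These quantities are functions of the second moments of $\mu_\lambda$, and quadratic functions are Lipschitz on $[-K,K]^3$. A union bound gives the last claim. □

In particular, the noisy data reveal how much accuracy the feature noise has cost.

**Remark 2** (Rates)**.** No polynomial rate is possible in (3) under (C). Already for $X=I$ and $\sigma_\epsilon=1$, the minimax mean squared error for $p^{-1}\|\theta_0\|_1$ over $[-K,K]^p$ is of order $(\log\log p/\log p)^2$ [22].

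### 3.3. Deconvolution of First-Order Programs

Let $A$ be an unknown $N\times N$ matrix. An *observation of precision $\tau$* is $A+G/\sqrt{\tau N}$, where $G$ has i.i.d. standard normal entries.

A *weight of size $m$* is a given sum of at most $m$ products, each with at most $m$ factors. Every factor is $A$, $A^\top$, or a known matrix of norm at most $m$. A *program of size $m$* with nonlinearities $f_1,\dots,f_t$ is a recursion with such weights,
$$x^0=\mathbf 1,\qquad x^a=f_a\Big(\sum_{b<a}W^{ab}x^b\Big)\quad(1\le a\le t),\qquad \Phi(A)=\Big\langle\sum_{b\le t}W^{t+1,b}x^b\Big\rangle. \tag{4}$$
Any known vector $v$ with bounded $|v|_2$ is available to a program, because $v=(v\mathbf 1^\top/N)x^0$.

**Theorem 2** (Deconvolution)**.** *Fix $K,m,\tau,\varepsilon>0$ and bounded Lipschitz functions $f_1,\dots,f_t$. There are an integer $N_0$ and a polynomial-time randomized estimator $\widehat\Phi$, based on one observation of precision $\tau$, such that*
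$$\mathbb P\big(|\widehat\Phi-\Phi(A)|>\varepsilon\big)\le\varepsilon$$
*for all $N\ge N_0$, all programs (4) of size $m$, and all $A$ with $\|A\|\le K$.*

**Proof.** See Appendix A.2. □

The precision $\tau$ is arbitrary, so the noise may exceed $A$ in norm by any fixed factor.

## 4. Sparse Linear Regression

### 4.1. Support Recovery

Let $\mathsf P_{\rm MD}(\xi)$ be the fraction of the support of $\theta_0$ on which $|\widehat\theta_{\lambda,j}|\le\xi$. Let $\mathsf P_{\rm FA}(\xi)$ be the fraction of its complement on which $|\widehat\theta_{\lambda,j}|>\xi$.

**Corollary 2** (Misdetection and False Alarm)**.** *In Theorem 1, suppose that the nonzero entries of $\theta_0$ have modulus at least a known constant $b>0$, and that their proportion stays away from $0$ and $1$. Put*
$$\widehat{\mathsf P}_{\rm MD}(\xi)=\widehat\mu_\lambda\big(|x_1|\le\xi\ \big|\ |x_3|>b/2\big),\qquad \widehat{\mathsf P}_{\rm FA}(\xi)=\widehat\mu_\lambda\big(|x_1|>\xi\ \big|\ |x_3|\le b/2\big).$$
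*For every $\eta>0$, with probability tending to one, the following hold for all $\xi$:*
$$\mathsf P_{\rm MD}(\xi-\eta)-\eta\le\widehat{\mathsf P}_{\rm MD}(\xi)\le\mathsf P_{\rm MD}(\xi+\eta)+\eta,$$
$$\mathsf P_{\rm FA}(\xi+\eta)-\eta\le\widehat{\mathsf P}_{\rm FA}(\xi)\le\mathsf P_{\rm FA}(\xi-\eta)+\eta.$$

**Proof.** By (3), an optimal coupling of $\widehat\mu_\lambda$ and $\mu_\lambda$ moves all but $o_P(1)$ of the mass by less than $\min(\eta,b/2)$. □

### 4.2. Identifiability Alone Is Not Enough

Sparse eigenvalues bounded away from zero guarantee that best subset selection recovers $\theta_0$ stably from noise-free data. This guarantee cannot replace (C).

**Theorem 3** (Impossibility)**.** *Fix $\zeta\in(0,1)$, $\sigma_e>0$ and $\sigma_\epsilon\ge0$, and let $n=\lfloor\zeta p\rfloor$. There are $\rho,c>0$ with the following property. Let $\mathcal C_p$ be the set of pairs $(X,\theta_0)$ such that*

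- *$\theta_0\in[0,1]^p$ has at most $2\rho p$ nonzero entries;*
- *$\|X\|\le1$, and $\|Xx\|\ge c\|x\|$ for every $x$ with at most $4\rho p$ nonzero entries.*

*Then, for every estimator $\check\theta(\widehat X,y)\in[-K,K]^p$ and every estimator $\widehat{\mathsf R}(\widehat X,y)$,*
$$\liminf_{p\to\infty}\ \sup_{\mathcal C_p}\ \mathbb P\big(|\widehat{\mathsf R}-\mathsf R(\check\theta,\theta_0)|>\rho/5\big)\ge 2/5.$$

**Proof.** See Appendix B. □

## 5. Conclusions

The performance measures of the G-PCR, and those of its clean counterpart, can be estimated from noisy features for every bounded design. The same holds for the empirical statistics of all first-order programs. For an unknown fixed target, stable convex recovery from noise-free data suffices, while stable combinatorial recovery does not.

These results settle what can be estimated, but they do not supply a practical procedure. The construction has very large constants, and no explicit rate is proved. Unbounded singular values, non-Gaussian noise and unknown noise levels are not covered.

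## Appendix A. Proof of the Main Results

### Appendix A.1. Main Analysis Framework: Circuits with Small Jacobian Entries

Let $g,g'$ be independent standard Gaussian vectors and put $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$. For smooth functions whose derivatives grow polynomially, we use the Poincaré inequalities and the covariance identity
$$\operatorname{Var}F\le\mathbb E\|\nabla F\|^2,\qquad \mathbb E|F-\mathbb EF|^4\le C\,\mathbb E\|\nabla F\|^4, \tag{A1}$$
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\big[\nabla F_1(g)^\top\nabla F_2(g_\rho)\big]\,d\rho. \tag{A2}$$
The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

Observations can be *split*. Let $H_1,\dots,H_k$ be independent standard Gaussian matrices with average $\bar H$. Adding $\sqrt{k/(\tau N)}\,(H_a-\bar H)$ to one observation of precision $\tau$ gives $k$ observations of precision $\tau/k$. They are uncorrelated, hence independent.

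For an $r$-sparse $S$ with entries bounded by $C$, and for any $M$, we have
$$|M|_4^2\le\max_{i,j}|M_{ij}|\cdot|M|_2,\qquad\|S\|\le rC,\qquad|SM|_4\le rC|M|_4. \tag{A3}$$

A *circuit of size $m$* is a recursion with weights of size $m$ of the form
$$u^0=\mathbf 1,\qquad q^l=\sum_{k<l}W^{lk}u^k,\qquad u^l=\cos q^l\quad(1\le l\le m).$$
We call the $u^l$ *gates*, and pad shorter circuits with zero weights. An *output* is one further combination $w=q^{m+1}$. Put $D^l=-\operatorname{diag}(\sin q^l)$ and define the Jacobians
$$J^{lk}=W^{lk}+\sum_{k<a<l}W^{la}D^aJ^{ak},\qquad1\le k<l\le m+1. \tag{A4}$$
The *defect* of the circuit is $\max_{1\le k<l\le m}|J^{lk}|_4$. It does not involve the output.

The plan is as follows. When the defect is small, noise in $A$ perturbs most entries of $q^l$ by nearly Gaussian variables, and multiplying the cosine by a suitable gain removes the bias. A general program has no such property. We therefore rewrite it, one step at a time and using the data, as a circuit with small defect.

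### Appendix A.2. Proof of Theorem 2

#### Appendix A.2.1. Simulating a Circuit

**Lemma A1.** *Fix $K,m,\tau$. There are a constant $C$ and a polynomial-time procedure with the following properties. Given a circuit with output $w$, both of size $m$, and an observation of precision $\tau$, it returns vectors $\hat u^k$, matrices $\hat J^k$ $(1\le k\le m)$ and a number $\hat w$.*

1. *We have $\|\hat u^k\|_\infty\le C$ and $\|\hat J^k\|\le C$. The $\hat J^k$ are measurable for a $\sigma$-field $\mathcal F$ such that $\operatorname{Cov}(\hat u^k\mid\mathcal F)\preceq CI$.*
2. *For each $\eta_0>0$ there is $\delta>0$ such that, if $N\ge1/\delta$ and the defect is at most $\delta$, then with probability at least $1-\eta_0$, for all $k$,*
$$\big|\mathbb E[\hat u^k\mid\mathcal F]-u^k\big|_2\le\eta_0,\qquad|\hat J^k-J^{m+1,k}|_4\le\eta_0,\qquad|\hat w-\langle w\rangle|\le\eta_0.$$

**Proof.** Split the observation into $m+2$ independent batches. Each batch holds one independent copy $A+sG/\sqrt{2N}$ for every occurrence of $A$ or $A^\top$ in the weights, where $s=s(m,\tau)$. From each copy we can form the pair
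$$A+\frac{s}{\sqrt{2N}}\big(G+\sqrt\rho\,H\pm\sqrt{1-\rho}\,H'\big),\qquad\rho\in[0,1], \tag{A5}$$
with fresh standard Gaussian matrices $H,H'$. Each member has the law of $A+sG/\sqrt N$, and the two noises have correlation $\rho$.

A *run* replaces every occurrence of $A$ by its own copy with this law. The resulting weights $\hat W^{lk}$ are independent and unbiased. Given *gain* vectors $\gamma^l$, the run computes
$$\hat u^0=\mathbf 1,\qquad\hat q^l=\sum_{k<l}\hat W^{lk}\hat u^k,\qquad\hat u^l=\gamma^l\circ\cos\hat q^l,\qquad\hat D^l=-\operatorname{diag}(\gamma^l\circ\sin\hat q^l),$$
and defines $\hat J^{lk}$ by (A4). In Steps 1–3 the gains are deterministic with bounded entries. Let $g$ collect the standard Gaussian variables of the run. We write $\Lambda$ for any quantity $C'(1+\max\|G\|/\sqrt N)^{C'}$, where $C'$ is a constant and the maximum is over the noise matrices of the run. Every moment of $\Lambda$ is bounded uniformly in $N$.

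*Step 1: derivative bounds.* Let $\partial$ denote differentiation in $g$ along a unit direction. Then $\|\partial\hat W^{lk}\|\le\Lambda/\sqrt N$ and $\|\partial^2\hat W^{lk}\|\le\Lambda/N$. Since $\|\hat u^k\|=O(\sqrt N)$, induction gives
$$\|\partial\hat q^l\|+\|\partial\hat u^l\|+\|\hat J^{lk}\|\le\Lambda. \tag{A6}$$
Differentiating again and using (A4), we obtain
$$\partial^2\hat q^l=-\sum_{1\le k<l}\hat J^{lk}\big(\hat u^k\circ\partial\hat q^k\circ\partial\hat q^k\big)+e,\qquad\|e\|\le\Lambda/\sqrt N.$$
In block form, (A4) reads $\hat J=(I-\hat W\hat D)^{-1}\hat W$. Hence $\partial\hat J=\hat J(\partial\hat D)\hat J+(I+\hat J\hat D)(\partial\hat W)(I+\hat D\hat J)$, which gives
$$\partial\hat J^{lk}=-\sum_{k<a<l}\hat J^{la}\operatorname{diag}(\hat u^a\circ\partial\hat q^a)\hat J^{ak}+e',\qquad\|e'\|\le\Lambda/\sqrt N.$$
Let $\chi^l_j=N^{-1/2}+\max_{k,i}|\hat J^{lk}_{ji}|$. By (A6) and the Cauchy–Schwarz inequality, for every unit vector $x$,
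$$\|\nabla^2\hat q^l_j\|+\|\nabla(\hat J^{lk}x)_j\|\le\Lambda\chi^l_j. \tag{A7}$$
In the same way,
$$\|\nabla\hat J^{lk}_{ji}\|^2\le\Lambda\Big(\sum_{k<a<l}\sum_b(\hat J^{la}_{jb})^2(\hat J^{ak}_{bi})^2+\frac1N\Big).$$
Square this bound and sum over $j,i$. Since $\|M\circ M\|\le\|M\|^2$ and $|M\circ M|_2^2=|M|_4^4$, (A1) yields
$$\mathbb E|\hat J^{lk}-\mathbb E\hat J^{lk}|_4^4\le\mathbb E\Big[\Lambda\Big(\sum_{k<a<l}|\hat J^{ak}|_4^4+\frac1N\Big)\Big]. \tag{A8}$$
The Jacobians on the right all belong to levels below $l$.

*Step 2: Gaussian approximation.* Put $F=\hat q^l_j$, $v^l_j=\operatorname{Var}F$ and $\kappa^l_j=(\mathbb E(\Lambda\chi^l_j)^4)^{1/4}$. Let $\Gamma_\rho=\nabla F(g)^\top\nabla F(g_\rho)$ and $\Gamma=\int_0^1\Gamma_\rho\,d\rho$. By (A2), (A1), (A6) and (A7),
$$\mathbb E\Gamma=v^l_j,\qquad\operatorname{Var}\Gamma_\rho\le4\,\mathbb E\big[\|\nabla^2F(g)\|^2\|\nabla F(g_\rho)\|^2\big]\le C(\kappa_j^l)^2. \tag{A9}$$
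By (A2), the function $\phi(t)=\mathbb Ee^{\mathrm it(F-\mathbb EF)}$ satisfies $\phi'(t)=-t\,\mathbb E[\Gamma e^{\mathrm it(F-\mathbb EF)}]$. Integrating the derivative of $e^{t^2v^l_j/2}\phi(t)$ gives
$$|\phi(1)-e^{-v^l_j/2}|\le\mathbb E|\Gamma-v^l_j|\le C\kappa^l_j. \tag{A10}$$

*Step 3: induction over levels.* To prove assertion 2, it suffices to prove convergence along any sequence of instances with $N\to\infty$ and defect tending to zero. Call $\gamma^l$ *correct* if $|\gamma^l-e^{v^l/2}|_2\to0$. We claim that if $\gamma^1,\dots,\gamma^{l-1}$ are correct, where $l\le m+1$, then
$$|\mathbb E\hat q^l-q^l|_2\to0,\qquad|\mathbb E\hat J^{lk}-J^{lk}|_2\to0,\qquad\mathbb E|\hat J^{lk}-J^{lk}|_4^4\to0. \tag{A11}$$
This is immediate for $l=1$.

Suppose that (A11) holds up to a level $l\le m$. As the defect vanishes, $|\hat J^{lk}|_4\to0$ in probability. This quantity is at most $\Lambda$, so $\mathbb E[\Lambda|\hat J^{lk}|_4^4]\to0$, and therefore $|\kappa^l|_2\to0$. If $\gamma^l$ is correct as well, (A10) and (A11) give
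$$|\mathbb E\hat u^l-u^l|_2\to0,\qquad|\mathbb E\hat D^l-D^l|_2\to0.$$
For a unit vector $x$, (A1) and (A7) give $|\operatorname{Cov}(\hat D^l_{jj},(\hat J^{lk}x)_j)|\le C\kappa^l_j$. So row $j$ of $\mathbb E[\hat D^l\hat J^{lk}]-\mathbb E\hat D^l\,\mathbb E\hat J^{lk}$ has norm at most $C\kappa_j^l$. It follows that
$$\big|\mathbb E[\hat D^l\hat J^{lk}]-D^lJ^{lk}\big|_2\to0.$$
The same conclusions hold at the lower levels. The weights of level $l+1$ are unbiased and independent of all lower levels, so the first two limits in (A11) hold at level $l+1$. The third then follows from (A8) and (A3).

*Step 4: estimating the gains.* By (A6), $v^l_j\le V_l$ for a constant $V_l$ that depends only on $K,m,\tau$ and the bounds on the earlier gains. Suppose that $\gamma^1,\dots,\gamma^{l-1}$ have been computed from the first $l-1$ batches.

Draw $N$ independent uniform values of $\rho$. For each, apply (A5) to batch $l$ to obtain two $\rho$-correlated runs, and compute $\Gamma_\rho$ for every $j$. The gradients are explicit functions of the noisy copies, so $A$ is not needed. Let $\hat v^l_j$ be the average of these $N$ values, truncated to $[0,V_l]$, and set $\gamma^l=e^{\hat v^l/2}$.

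Conditionally on the earlier batches, (A9) gives $\mathbb E(\hat v^l_j-v^l_j)^2\le C((\kappa^l_j)^2+1/N)$. This uses only the triangle inequality in $L^2$ and the independence of the values of $\rho$; the runs may be dependent. Step 3 shows that $|\kappa^l|_2\to0$ when the earlier gains are correct. By induction, passing to almost surely convergent subsequences, all gains are correct in probability.

Finally, a run on batch $m+1$ gives $\hat J^k=\hat J^{m+1,k}$. We replace it by zero if its norm exceeds a large constant $C$, an event of vanishing probability. Let $\mathcal F$ be generated by everything used so far. A run on batch $m+2$ gives $\hat u^k$ and $\hat w=\langle\hat q^{m+1}\rangle$. By (A1) and (A6), $\operatorname{Cov}(\hat u^k\mid\mathcal F)\preceq CI$ and $\operatorname{Var}(\hat w\mid\mathcal F)\le C/N$. Now (A11) completes the proof. □

#### Appendix A.2.2. A Regularity Lemma for Bounded Matrices

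**Lemma A2.** *Fix $C\ge1$, $m$, $\varepsilon'>0$ and a function $\eta:\mathbb N\to(0,1)$. There is $r_{\max}$ with the following property. From any square matrices $J^1,\dots,J^m$ of norm at most $C$, one can compute in polynomial time an integer $r\le r_{\max}$ and matrices $S^k,T^k,B^k$ such that:*

- *$S^k$ and $T^k$ are obtained from $J^k$ by setting entries to zero;*
- *$S^k$ is $r$-sparse, $T^k$ is $r_{\max}$-sparse, and $\|B^k\|\le C$;*
- *$|B^k-S^k|_2\le\varepsilon'$, $\ |B^k-T^k|_2\le\eta(r)$, and all entries of $J^k-T^k$ have modulus at most $\eta(r)$.*

**Proof.** The construction below preserves block-diagonal structure. After dividing $\varepsilon'$ and $\eta$ by $\sqrt m$, it is thus enough to treat one matrix $J$.

Let $J_a$ keep the entries of $J$ of modulus greater than $a$. It is $\lfloor C^2/a^2\rfloor$-sparse. Let $\operatorname{clip}$ truncate singular values at $C$; this is the Frobenius projection onto $\{\|M\|\le C\}$. We first show:

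$(*)$ *For each $t\in(0,1]$ there is $t_*(t)\in(0,t]$, independent of $J$ and $N$, such that $|\operatorname{clip}(J_a)-J_a|_2\le t$ for some $a\in[t_*(t),t]$.*

Put $\kappa=t^2/(3C+2)$. For a threshold $a$, let $T=J_a$ and $B=\operatorname{clip}(T)$. By (A3), $\|T\|\le C^3/a^2$. Choose an odd polynomial within $\kappa$ of $\min(x,C)$ on $[0,C^3/a^2]$, and apply it to the singular values of $T$. The result $T'$ equals $T$ times a polynomial in $T^\top T$. It is therefore $d(a)$-sparse for some $d(a)$ independent of $J$ and $N$, and $\|T'-B\|\le\kappa$.

Set $a'=\min(a,\kappa/\sqrt{d(a)})$, and let $(\cdot,\cdot)$ be the inner product of $|\cdot|_2$. The projection property gives $(J-B,T-B)\le0$, and disjointness of supports gives $(J-T,T)=0$. Hence
$$\begin{aligned}|T-B|_2^2\le(J-T,B)&\le C\kappa+(J_{a'}-J_a,T')+(J-J_{a'},T')\\&\le C\kappa+(C+1)|J_{a'}-J_a|_2+(C+1)\kappa.\end{aligned}$$
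Iterate $a\mapsto a'$, starting from $a=t$. The increments $J_{a'}-J_a$ have disjoint supports, so their squared norms sum to at most $C^2$. One of the first $\lceil C^2/\kappa^2\rceil$ increments has norm at most $\kappa$, which proves $(*)$.

Now define
$$t_1=1,\qquad r_i=\lceil C^2/t_i^2\rceil,\qquad\bar t_i=\min(t_i,\eta(r_i),\varepsilon'/2),\qquad t_{i+1}=t_*(\bar t_i).$$
By the same pigeonhole argument, some $i\le i_0=\lceil4C^2/\varepsilon'^2\rceil$ satisfies $|J_{t_{i+1}}-J_{t_i}|_2\le\varepsilon'/2$. Take $a\in[t_{i+1},\bar t_i]$ from $(*)$. Then $r=r_i$, $r_{\max}=r_{i_0+1}$, $S=J_{t_i}$, $T=J_a$ and $B=\operatorname{clip}(T)$ have the stated properties. □

#### Appendix A.2.3. Adding One Nonlinearity

**Lemma A3.** *Fix $K,m,\tau,\varepsilon$, a bounded Lipschitz function $f$, and any function $\Delta:\mathbb N\to(0,1)$. There are $\delta>0$ and $m_{\max}$ with the following property. Let $N\ge1/\delta$, and consider a circuit of defect at most $\delta$ with an output $w$, both of size $m$. From an observation of precision $\tau$ one can construct, in polynomial time, an extension of the circuit and an output $w'$, of some size $m'\in[m,m_{\max}]$, such that with probability at least $1-\varepsilon$,*
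$$|w'-f(w)|_2\le\varepsilon\qquad\text{and the new defect is at most }\Delta(m').$$

**Proof.** Let $C$ be the constant of Lemma A1, enlarged so that $|w|_2\le C$ and $\|J^{lk}\|\le C$. Approximate $f$ on a long interval by a trigonometric polynomial $f_0$ with $\sup|f_0|\le\sup|f|+1$. By Chebyshev's inequality, we can arrange that $|f_0(w)-f(w)|_2\le\varepsilon/4$, with $f_0$ depending only on $f,C,\varepsilon$. Let $\ell\ge1$ be a Lipschitz constant of $f_0$, and put $\varepsilon'=\varepsilon^2/(8\ell m\sqrt C)$.

Apply Lemma A1, and then apply Lemma A2 to $\hat J^1,\dots,\hat J^m$. The function $\eta$ and the accuracy $\eta_0$ are chosen at the end. Define
$$z=\sum_{k=1}^mS^ku^k,\qquad q^*=w-\sum_{k=1}^mB^ku^k+\sum_{k=1}^m(B^k-S^k)\hat u^k.$$
The last sum is a known vector with $|\cdot|_2$-norm at most $mC^2(1+r)$. We regard it as a weight applied to $u^0$, so that $q^*$ is an output of the circuit.

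*Accuracy.* We have
$$w-q^*-z=\sum_k(B^k-S^k)(u^k-\hat u^k).$$
The matrices $B^k,S^k$ are $\mathcal F$-measurable. The covariance bound of Lemma A1 therefore gives
$$\mathbb E\big[\,|(B^k-S^k)(\hat u^k-\mathbb E[\hat u^k\mid\mathcal F])|_2^2\ \big|\ \mathcal F\big]\le C|B^k-S^k|_2^2\le C\varepsilon'^2.$$
By Markov's inequality, with probability at least $1-\varepsilon/2-\eta_0$, the event in Lemma A1 holds and
$$|f_0(w)-f_0(q^*+z)|_2\le\varepsilon/4+\ell mC(1+r_{\max})\eta_0. \tag{A12}$$

*New gates.* Listing the nonzero entries in each row of each $S^k$, write
$$z=\sum_{a\le mr}c_a\circ\cos(\Pi_aq^{k_a}).$$
Here the $c_a$ are known vectors with entries bounded by $C$. Each $\Pi_a$ is a known $r$-sparse zero-one matrix with at most one nonzero entry per row. In particular, $\|z\|_\infty\le mrC$.

Expand each term $\cos(\nu q^*+\varphi+\nu z)$ of $f_0(q^*+z)$ by the addition formula. Replace $\cos\nu z$ and $\sin\nu z$ by Taylor polynomials, and convert products of sines and cosines into sums. This approximates every entry of $f_0(q^*+z)$ within $\varepsilon/4$ by
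$$w'=\sum_\beta c'_\beta\circ\cos q^\beta,\qquad q^\beta=\varphi_\beta\mathbf 1+\nu_\beta q^*+\sum_an_{\beta a}\Pi_aq^{k_a},$$
with known vectors $c'_\beta$ and integers $n_{\beta a}$. Express each $q^\beta$ in terms of $u^0,\dots,u^m$, and append the gates $\cos q^\beta$. The size of the resulting circuit and output is bounded by a number $m'(r)\ge m$. This function of $r$ depends only on $K,m,\tau,\varepsilon,f$, and **not on $\eta$**.

*Defect.* No new gate depends on another new gate. The recursion (A4) is linear in the weights of its top level. So the Jacobian of $\Pi_aq^{k_a}$ with respect to gate $k$ is $\Pi_aJ^{k_ak}$, or zero if $k\ge k_a$. Its $|\cdot|_4$-norm is at most $r\delta$. The Jacobian of $q^*$ is
$$(J^{m+1,k}-\hat J^k)+(\hat J^k-T^k)+(T^k-B^k)-\sum_{k<l\le m}\big[(B^l-T^l)+T^l\big]D^lJ^{lk}.$$
We bound its terms in $|\cdot|_4$, using (A3).

- The first term is at most $\eta_0$.
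- The second and third are each at most $\sqrt{2C\eta(r)}$.
- The rows of $B^l-T^l$ have norm at most $2C$. So $(B^l-T^l)D^lJ^{lk}$ has entries at most $2C^2$ and $|\cdot|_2$-norm at most $C\eta(r)$. It contributes at most $\sqrt{2C^3\eta(r)}$.
- The term $T^lD^lJ^{lk}$ contributes at most $r_{\max}C\delta$.

The new defect is thus at most
$$C_1(r)\big(\sqrt{\eta(r)}+\eta_0+r_{\max}\delta\big), \tag{A13}$$
where $C_1(r)$ does not depend on $\eta$.

*Choice of parameters.* First choose $\eta$ so that $C_1(r)\sqrt{\eta(r)}\le\Delta(m'(r))/2$ for every $r$. This fixes $r_{\max}$ and $m_{\max}$. Next choose $\eta_0\le\varepsilon/2$, and then $\delta$, so small that Lemma A1 applies, (A12) is at most $\varepsilon/2$, and (A13) is at most $\Delta(m'(r))$ for all $r\le r_{\max}$. The three approximation errors add up to at most $\varepsilon$. □

#### Appendix A.2.4. Completing the Proof

We prove a stronger statement by induction on $t$. Allow the program to use all gates of a given circuit of size $m$ as inputs, in addition to $x^0$. The claim is that, for all $K,m,\tau,\varepsilon$ and $f_1,\dots,f_t$, there is $\delta>0$ such that the conclusion of Theorem 2 holds whenever $N\ge1/\delta$ and the defect is at most $\delta$.

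For $t=0$, the value is $\langle w\rangle$ for an output $w$, and Lemma A1 applies.

For $t\ge1$, we have $x^1=f_1(w)$ for an output $w$. Replacing $x^1$ by a vector $w'$ changes $\Phi$ by at most $\ell_1|x^1-w'|_2$, where $\ell_1\ge1$ depends only on $K$, $m$ and the $f_a$. Let $\Delta(m')$ be the value of $\delta$ that the induction hypothesis supplies for $f_2,\dots,f_t$, size $m'+1$, precision $\tau/2$ and accuracy $\varepsilon/2$.

Split the observation in two. Apply Lemma A3 to the first half, with $f=f_1$, this function $\Delta$, and accuracy $\varepsilon/(2\ell_1)$. Substituting $w'$ for $x^1$ leaves a program with $t-1$ nonlinearities and size $m'+1$, whose inputs are the gates of the extended circuit. Conditionally on the first half, the induction hypothesis applies to the second half, provided that we also take $\delta\le\min_{m'\le m_{\max}}\Delta(m')$. The errors and the failure probabilities each add up to at most $\varepsilon$.

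The circuit with zero weights has defect zero, so Theorem 2 follows. □

### Appendix A.3. Proof of Theorem 1

*Step 1: the data form one noisy matrix.* Let $N=\max(n,p+1)$, and let $A$ be the matrix $[X,\ X\theta_0/\sqrt p]$ padded with zeros to size $N\times N$. Then $\|A\|\le K+K^2$. The padded matrix $[\widehat X,\ y/\sqrt p]$ equals $A$ plus independent Gaussian noises with known variances at most $K^2/p$. Adding further noise turns it into an observation of precision $\tau=1/(K^2(K+2))$. Both $X$ and $X\theta_0$ are available to programs. Known projections remove the padded coordinates.

*Step 2: strongly convex fits are approximated by programs.* Consider minimizing $\|M\theta-b\|^2+\sum_jh(\theta_j)+\lambda\|\theta\|^2$ over $\mathbb V^p$, where $h$ is convex and continuous and $\|M\|\le K'$. The minimizer is the fixed point of
$$\theta\mapsto f\big(\theta-K'^{-2}M^\top(M\theta-b)\big),\qquad f(x)=\arg\min_{z\in\mathbb V}\ K'^2(z-x)^2+h(z)+\lambda z^2.$$
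The function $f$ is bounded, and the map is a contraction with factor $K'^2/(K'^2+\lambda)$. So any fixed accuracy in $|\cdot|_2$ is reached after a number of iterations that does not depend on $p$, $M$ or $b$.

*Step 3: the target.* Under (C), for $\kappa\in(0,1)$, let $\theta^\kappa$ minimize
$$\|X\theta-X\theta_0\|^2+\kappa\mathcal Q(\theta)+\kappa^2\|\theta\|^2$$
over $\mathbb V_0^p$. Comparison with $\theta_0$ gives $\mathcal Q(\theta^\kappa)\le\mathcal Q(\theta_0)+\kappa K^2p$ and $\|X(\theta^\kappa-\theta_0)\|^2\le C\kappa p$, for a constant $C\ge K^2$. Hence $|\theta^\kappa-\theta_0|_2\le\omega(C\kappa)$. By Step 2, a program in $A$ computes $\theta_0$ to any fixed accuracy. In this case put $\theta^*=\theta_0$.

Under (P), let $\theta^*$ be a fresh draw from the prior. It is a known vector.

*Step 4: a replica of the experiment.* Draw a fresh copy $(E^*,\epsilon^*)$ of $(E,\epsilon)$. For a large constant $K'$, both pairs lie with probability tending to one in the convex set
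$$\mathcal E=\{(E,\epsilon):\ \|E\|\le K'-K,\ \|\epsilon\|\le K'\sqrt p\}.$$
Fix a test function $\psi(x)=\cos(\nu^\top x+\varphi)$ on $\mathbb R^3$. Let $\Psi(E,\epsilon,\theta_0)$ be $\int\psi\,d\mu_\lambda$ with both fits replaced by the result of a fixed large number of iterations from Step 2.

The replica has features $X+E^*$ and response $X\theta^*+\epsilon^*$, where $E^*$ and $\epsilon^*$ are known. By Steps 2 and 3, a program of bounded size in $A$ approximates $\Psi(E^*,\epsilon^*,\theta^*)$ to any fixed accuracy. Theorem 2, applied conditionally on $\theta_0$ and the fresh draws, estimates its value.

It remains to show that
$$\Psi(E^*,\epsilon^*,\theta^*)-\Psi(E,\epsilon,\theta_0)\to0 \tag{A14}$$
in probability, uniformly. Induction over the iterations shows that, on $\mathcal E$,
$$|\Psi(E,\epsilon,\theta)-\Psi(E',\epsilon',\theta')|\le C\big(\|E-E'\|_F+\|\epsilon-\epsilon'\|/\sqrt p+|\theta-\theta'|_2\big).$$
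After composition with the projection onto $\mathcal E$, $\Psi$ is therefore $O(p^{-1/2})$-Lipschitz in the underlying standard Gaussian variables. By (A1), its variance given the target is $O(1/p)$. This proves (A14) under (C).

Under (P), the conditional mean $\bar\Psi(\theta)$ changes by $O(\sqrt{d/p})$ when $d$ entries of $\theta$ change. Apply McDiarmid's inequality to the Hamming distances from the two sets on which $\bar\Psi$ is at most, and at least, its median. With probability tending to one, $\theta_0$ is within distance $p^{2/3}$ of both. So $\bar\Psi(\theta_0)$ concentrates at the median, as does $\bar\Psi(\theta^*)$, and (A14) follows.

*Step 5: from test functions to the measure.* The 1-Lipschitz functions on $[-K,K]^3$ that vanish at the origin form a compact set, and trigonometric polynomials are dense in the continuous functions. For each $\varepsilon>0$ there are thus finitely many test functions $\psi$ and a tolerance such that any two probability measures that agree on them within that tolerance are $\varepsilon$-close in $W_1$. Estimate these integrals as above. By linear programming, find the probability measure on a fine fixed grid that matches the estimates best.

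This attains any fixed accuracy, uniformly for large $p$, in polynomial time. Letting the accuracy tend to zero slowly gives (3). The same diagonal argument over $\lambda=1,1/2,1/3,\dots$ gives $\lambda_p$. □

## Appendix B. Proof of Theorem 3

*Two priors.* Let $\rho\le1/8$, $k=\lfloor\rho p\rfloor$ and $\bar\rho=k/p$. Under hypothesis $i\in\{1,2\}$, let $\theta_0$ be $1/i$ times the indicator of a uniformly random set of $ik$ coordinates. Put $v=\theta_0-\bar\rho\mathbf 1$ and $\bar v=v/\|v\|$. Then $v\perp\mathbf 1$, $|v|_2^2=\bar\rho/i-\bar\rho^2$, and every entry of $v$ has modulus at least $\bar\rho$.

For a constant $a\in(0,1/3]$ and an independent $(n-1)\times p$ standard Gaussian matrix $G$, define
$$X=\frac a{\sqrt p}\begin{bmatrix}\mathbf 1^\top\\ G\,(I-\mathbf 1\mathbf 1^\top/p-\bar v\bar v^\top)\end{bmatrix}.$$
Under both hypotheses, $X\theta_0=(ak/\sqrt p,0,\dots,0)^\top$.

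*Membership in $\mathcal C_p$.* With probability tending to one, $\|G\|\le3\sqrt p$, so $\|X\|\le1$. Choose $\rho$ small in terms of $\zeta$. Apply the singular value bound of Appendix A.1 with $t=\sqrt{\zeta p}/4$, and take a union bound over supports. With probability tending to one, $\|Gx\|^2\ge\zeta p\|x\|^2/4$ on every subspace spanned by $\mathbf 1$, $v$ and at most $4\rho p$ coordinate vectors. For $x$ with at most $4\rho p$ nonzero entries, it follows that
$$\|Xx\|^2\ge\frac{a^2\zeta}4\big(\|x\|^2-(x^\top\bar v)^2\big)\ge\frac{a^2\zeta}4\,\bar\rho(1-4\rho)\|x\|^2.$$
The last step holds because $\bar v$ has squared norm at least $\bar\rho(1-4\rho)$ outside the support of $x$. Thus $(X,\theta_0)\in\mathcal C_p$ with probability tending to one, for some $c=c(a,\zeta,\rho)>0$.

*The two laws of the data are close.* Project rows $2,\dots,n$ of $\widehat X$ onto $\mathbf 1^\perp$. Given $v$, these projections are i.i.d. centered Gaussian vectors with covariance
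$$\frac{a^2+\sigma_e^2}p\,(I-\beta\bar v\bar v^\top),\qquad\beta=\frac{a^2}{a^2+\sigma_e^2}.$$
The remaining data are independent of them and have a law that depends on neither $i$ nor $v$.

Let $\mathbb Q$ be the law obtained by deleting the term $\beta\bar v\bar v^\top$, and let $\mathcal L_v$ be the likelihood ratio with respect to $\mathbb Q$. Take independent draws $v,v'$ from the same prior and put $Z=\bar v^\top\bar v'$. For $\beta^2\le1/2$, a Gaussian integral gives
$$\mathbb E_{\mathbb Q}[\mathcal L_v\mathcal L_{v'}]=(1-\beta^2Z^2)^{-(n-1)/2}\le e^{p\beta^2Z^2}.$$
The variable $Z$ is a centered hypergeometric variable divided by $ik(1-ik/p)$. Hoeffding's inequality gives $\mathbb P(|Z|>t)\le2e^{-kt^2}$. We can therefore fix $a$ so small that $\mathbb Ee^{2p\beta^2Z^2}\le1.01$ for large $p$.

The law $\mathbb P_i$ of the data under hypothesis $i$ then has $\chi^2$-divergence at most $0.01$ from $\mathbb Q$. Hence $\mathbb P_1$ and $\mathbb P_2$ are at total variation distance at most $0.1$.

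*The risk separates the hypotheses.* Under either hypothesis, the posterior matrix $M=\mathbb E[\bar v\bar v^\top\mid\widehat X,y]$ satisfies
$$\mathbb E_{\mathbb P_i}\|M\|_F=\mathbb E_{\mathbb Q}\big\|\mathbb E_v[\mathcal L_v\bar v\bar v^\top]\big\|_F\le\big(\mathbb E[Z^2e^{p\beta^2Z^2}]\big)^{1/2}\le(1.01\,\mathbb EZ^4)^{1/4}\to0.$$
Thus $\mathbb E(\check\theta^\top\bar v)^2\le K^2p\,\mathbb E\|M\|_F=o(p)$, and
$$\mathsf R(\check\theta,\theta_0)-|\check\theta-\bar\rho\mathbf 1|_2^2=\rho/i-\rho^2+o_P(1).$$
The two limits differ by $\rho/2$. Consider the test that selects the limit nearer to the observable quantity $\widehat{\mathsf R}-|\check\theta-\bar\rho\mathbf 1|_2^2$. Outside an event of vanishing probability, it is correct whenever $|\widehat{\mathsf R}-\mathsf R(\check\theta,\theta_0)|\le\rho/5$. The two error probabilities of any test add up to at least $0.9$. So under one of the hypotheses, $\widehat{\mathsf R}$ errs by more than $\rho/5$ with probability at least $0.45-o(1)$. Both priors concentrate on $\mathcal C_p$, which proves the theorem. □
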